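# What Data-Consistency Refinement Is Worth in Tube Design: A Projection-Constant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven tube designs describe the closed loop by a matrix zonotope that depends on a decision variable $V_K$, and refine it with equality constraints that remove disturbance sequences contradicted by the data. This paper asks how much the refinement can gain. We seek the smallest factor $\alpha$ such that, for every full-rank batch and every gain, some $V_K$ places the one-step predictions of the unrefined set inside those of the refined set computed with an $\alpha$ times larger disturbance bound. The bound is a symmetric convex set of dimension $p$, the recorded disturbances use at most a fraction $\varepsilon$ of it, and no prior model set is imposed.

For $n$ states, the factor lies between $\Lambda_n+\varepsilon$ and $\Lambda_n+\varepsilon(3+\sqrt p)/2$, where $\Lambda_n\le\sqrt n$ is the maximal absolute projection constant. The upper bound holds for any data length and any number of inputs. The factor equals $\Lambda_n+\varepsilon$ for segments and ellipsoids, and equals $\Lambda_n$ for every set when $\varepsilon=0$. Its supremum over all disturbance sets is $(1+\varepsilon/2+o(1))\sqrt n$. We also find its exact limit for data that fill symmetric polytopic operating and disturbance regions, and give an open-loop counterpart.

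## 1 Introduction

Tube-based model predictive control plans a nominal trajectory and uses an ancillary gain to keep the true state in a tube around it [1]. When the plant is known only through noisy samples, the tube must be valid for a whole set of models. The description of that set determines both the disturbance level that can be tolerated and the cost of the design.

Two descriptions are in common use. The first multiplies all admissible disturbance sequences by a right inverse of the data matrix, which gives a matrix zonotope. The second adds equalities that retain only the sequences some linear model can explain, which gives a constrained matrix zonotope [2]. Combined with the gain parametrization of [3], the second description is exactly the set of consistent closed loops [4]. The elastic tube scheme of Ghiasi, Kiumarsi and Modares [5] is built on this combination. It starts from a conservative disturbance zonotope, refines it, and optimizes the parameter $V_K$ of the closed loop.

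These two devices overlap. Once the equalities are imposed, all $V_K$ that produce the same gain produce the same model set. Without the equalities, $V_K$ has many useful degrees of freedom. How much of the refinement can be recovered by choosing $V_K$ well? Related work treats the right inverse and the experiment as design variables [6], compares pointwise and energy bounds on the noise [7], and computes invariant tubes from consistency sets [8]. To our knowledge, the worst-case gap between the two closed-loop descriptions has not been determined.

A ratio of set sizes cannot answer the question in general, because the refined set may be a single point. We therefore measure the gap in units of the disturbance bound. This leads to projection constants [9,10]. Their role in comparing linear and nonlinear recovery is classical [11], and weighted least squares gives a related square-root bound in misspecified regression [12]. For $m$ inputs, these ideas and the triangle inequality give the factor $(1+\varepsilon)\Lambda_{n+m}+\varepsilon$. We remove the dependence on $m$ and sharpen the dependence on $\varepsilon$. The proofs use a formula of Chalmers and Lewicki [13] and an adaptation of the unbiased bases of Wocjan and Beth [14].

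For symmetric convex disturbance sets, full-rank data and no prior, the contributions are the following.

- We bound the inflation factor independently of the number of samples and inputs (Theorem 1).
- We prove the lower bound $\Lambda_n+\varepsilon$ for every disturbance set. It holds for tube contraction from a single trajectory, even if the gain is redesigned (Theorem 2). It is exact for segments and ellipsoids, and for all sets when $\varepsilon=0$.
- For a conservative bound, $\varepsilon<1$, we show that refinement shrinks the predictions of a well-chosen $V_K$ by at most the sharp factor $\Lambda_n/(1-\varepsilon)$ (Corollary 1).
- We determine the worst case over all disturbance sets to leading order (Theorem 3), and the exact limit for data that fill the operating region (Theorem 4).
- We show that for open-loop sets $\Lambda_{n+m}$ replaces $\Lambda_n$ (Theorem 5). This quantifies the advantage of the closed-loop parametrization.

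**Notations and Definitions.** A symmetric set satisfies $\mathcal P=-\mathcal P$. For a compact convex symmetric set, $\|\cdot\|_{\mathcal P}$ is its gauge, equal to $+\infty$ outside its span. The standard basis vectors are $b_i$, and $\oplus$ is the Minkowski sum. For a set of matrices, $\mathcal Me=\{Me:M\in\mathcal M\}$. A parallelotope is a zonotope with linearly independent generators. Parallelotopes and ellipsoids may be lower-dimensional, so a segment is both.

**Definition 1 (Projection constants [9]).** Let $\Xi=[\xi_1\cdots\xi_N]\in\mathbb R^{k\times N}$ have rank $k$, and let $\mathcal P=\operatorname{conv}\{\pm\xi_i\}$. Define
$$
\Lambda(\mathcal P)=\min_{\Xi L=I}\ \max_i\|L\xi_i\|_1,\qquad \Lambda_k=\sup_{\mathcal P\subset\mathbb R^k}\Lambda(\mathcal P).
$$

Lemma 1 below shows that the minimum depends only on $\mathcal P$. The matrices $(L\Xi)^\top$ are exactly the projections of $\ell_\infty^N$ onto the row space of $\Xi$, and the objective is their norm. Thus $\Lambda(\mathcal P)\ge1$, and $\Lambda_k$ is the real maximal absolute projection constant. It is known [10,15] that
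$$
\Lambda_k\le\sqrt k,\qquad \Lambda_1=1,\quad \Lambda_2=\tfrac43,\quad \Lambda_3=\tfrac{1+\sqrt5}{2},\quad \Lambda_7=\tfrac52 .
$$
The Chalmers–Lewicki formula ([13]; see [15, Theorem 1.1]) implies
$$
\sum_{i,j}\sqrt{\mu_i\mu_j}\,\big|(U^\top U)_{ij}\big|\le\Lambda_k \tag{1}
$$
for every probability vector $\mu\in\mathbb R^N$ and every $U\in\mathbb R^{k\times N}$ with $UU^\top=I$.

## 2 Problem Formulation

Consider the unknown system
$$
x(t+1)=A^\star x(t)+B^\star u(t)+w(t),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,
$$
and write $\theta^\star=[A^\star\ B^\star]$. A batch consists of $T$ transitions $(x_t,u_t,x_t^+)$ from one or several trajectories. They form the columns of $X_0$, $U_0$ and $X_1$. The matrix $D_0$ has columns $d_t=(x_t,u_t)$, and $W_0$ has the unmeasured disturbances $w_t$ as columns. Hence $X_1=\theta^\star D_0+W_0$.

**Assumption 1.** The disturbance bound $\mathcal Z_w\subset\mathbb R^n$ is compact, convex and symmetric, and its span has dimension $p\ge1$.

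**Assumption 2.** The recorded disturbances satisfy $w_t\in\varepsilon\mathcal Z_w$, where $\varepsilon\in[0,1]$.

**Assumption 3.** $\operatorname{rank}D_0=n+m$.

**Remark 1.** Assumption 1 covers the zonotopes of [5] once their known center is subtracted from $X_1$. Assumption 2 holds with $\varepsilon=1$ whenever the bound is valid. Smaller values describe a conservative bound. The designer need not know $\varepsilon$.

Write $\|\cdot\|_w$ for the gauge of $\mathcal Z_w$. Let $\delta$ be the least number such that some Euclidean norm $|\cdot|$ on its span satisfies $|\cdot|\le\|\cdot\|_w\le\delta|\cdot|$. Then $\delta=1$ for ellipsoids, and $\delta\le\sqrt p$ by John's theorem. For $r,s\ge0$ we will use the equivalence
$$
a+r\mathcal Z_w\subseteq a'+s\mathcal Z_w\iff\|a-a'\|_w+r\le s. \tag{2}
$$

**Definition 2 (Contractive tube).** Let $\mathcal S$ be a nonempty compact set bounding the additive terms of the error dynamics, and let $\lambda\in(0,1)$. A polytope $\mathcal E$ with the origin in its interior is $\lambda$-contractive for a matrix set $\mathcal M$ if $\mathcal Me\oplus\mathcal S\subseteq\lambda\mathcal E$ for all $e\in\mathcal E$.

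In [5], $\mathcal S$ collects the online disturbance and the model mismatch along the nominal trajectory.

### 2.1 Unrefined and Refined Model Sets

A gain $K$ is represented by any $V_K\in\mathbb R^{T\times n}$ with
$$
X_0V_K=I,\qquad U_0V_K=K. \tag{3}
$$
The unrefined closed-loop set is
$$
\mathcal M_{cl}(V_K)=\{(X_1-W)V_K:\ \text{every column of }W\text{ lies in }\mathcal Z_w\}.
$$
It is a matrix zonotope when $\mathcal Z_w$ is a zonotope. Its predictions are
$$
\mathcal M_{cl}(V_K)e=X_1V_Ke+\|V_Ke\|_1\mathcal Z_w. \tag{4}
$$

The refinement imposes $(X_1-W)D_0^\perp=0$, where the columns of $D_0^\perp$ span $\ker D_0$. This holds exactly when $X_1-W=\theta D_0$ for some $\theta$. With the bound $\alpha\mathcal Z_w$, the refined sets are therefore
$$
\mathcal M^c_{ol}(\alpha)=\{\theta:\ x_t^+-\theta d_t\in\alpha\mathcal Z_w\ \text{for all }t\},
$$
$$
\mathcal M^c_{cl}(K,\alpha)=\{A+BK:\ [A\ B]\in\mathcal M^c_{ol}(\alpha)\}.
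$$
For $\alpha=1$ these are the data-only refinements of [5], and $\mathcal M^c_{cl}(K,1)\subseteq\mathcal M_{cl}(V_K)$.

### 2.2 Problem Statement

We seek the reverse inclusion
$$
\mathcal M_{cl}(V_K)e\subseteq\mathcal M^c_{cl}(K,\alpha)e\qquad\text{for all }e\in\mathbb R^n. \tag{5}
$$
If (5) holds, every tube that is $\lambda$-contractive for the refined set at level $\alpha$ is $\lambda$-contractive for the unrefined set, with the same gain.

For a given batch, let $\alpha(K)$ be the infimum of the $\alpha\ge1$ for which some $V_K$ satisfies (3) and (5). The *inflation factor* $\alpha_{cl}(\mathcal Z_w,\varepsilon)$ is the supremum of $\alpha(K)$ over all $m$, plants, batches and gains under Assumptions 1–3. The problem is to determine it.

## 3 Disturbance Inflation Analysis

We first construct a good $V_K$ and then show how far the resulting bounds are optimal. The last subsection treats long experiments and open-loop sets.

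### 3.1 Selection of the Closed-loop Parameter

**Lemma 1.** Let $\Xi$ and $\mathcal P$ be as in Definition 1. If the columns of $X$ lie in $\mathcal P$ and $XV=I$, then $\|V\xi_i\|_1\ge\Lambda(\mathcal P)$ for some $i$.

*Proof.* Write $X=\Xi S$, where each column of $S$ has $\ell_1$ norm at most one. Then $L=SV$ satisfies $\Xi L=I$ and $\|L\xi_i\|_1\le\|V\xi_i\|_1$. $\square$

**Lemma 2.** Let $\nu(z)=\min\{\|v\|_1:D_0v=z\}$. For $\alpha\ge\varepsilon$,
$$
\theta^\star z+(\alpha-\varepsilon)\nu(z)\mathcal Z_w\subseteq\mathcal M^c_{ol}(\alpha)z .
$$

*Proof.* Linear programming duality gives $f$ with $|f^\top d_t|\le1$ for all $t$ and $f^\top z=\nu(z)$. For each $w\in\mathcal Z_w$, the model $\theta^\star+(\alpha-\varepsilon)wf^\top$ has all its residuals in $\alpha\mathcal Z_w$. $\square$

The next lemma controls the radius and the center in (4) together. The center is compared with *half* of the recorded disturbance, because an orthogonal projection minus $\frac12I$ is half of an isometry.

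**Lemma 3.** Let $\Xi=[\xi_1\cdots\xi_N]\in\mathbb R^{k\times N}$ have rank $k$, and let $\Omega=[\omega_1\cdots\omega_N]$ have columns in $\varepsilon\mathcal Z_w$. There is $L$ with $\Xi L=I$ and
$$
f_i(L):=\|L\xi_i\|_1+\big\|\Omega L\xi_i-\tfrac12\omega_i\big\|_w\le\Lambda_k+\tfrac{\varepsilon\delta}{2}\qquad\text{for all }i .
$$

*Proof.* Let $\mu$ be a strictly positive probability vector. Set
$$
\Sigma=\operatorname{diag}(\sqrt{\mu_i}),\quad M=\Xi\Sigma^2\Xi^\top,\quad U=M^{-1/2}\Xi\Sigma,\quad L_\mu=\Sigma^2\Xi^\top M^{-1}.
$$
Then $\Xi L_\mu=I$, $UU^\top=I$ and $L_\mu\Xi\Sigma=\Sigma U^\top U$. By (1),
$$
\sum_i\mu_i\|L_\mu\xi_i\|_1=\sum_{i,j}\sqrt{\mu_i\mu_j}\,|(U^\top U)_{ij}|\le\Lambda_k .
$$
Moreover,
$$
\big(\Omega L_\mu\Xi-\tfrac12\Omega\big)\Sigma=\tfrac12\,\Omega\Sigma\,(2U^\top U-I),
$$
and the last factor is orthogonal. Hence
$$
\sum_i\mu_i\big|\Omega L_\mu\xi_i-\tfrac12\omega_i\big|^2=\tfrac14\sum_i\mu_i|\omega_i|^2\le\tfrac{\varepsilon^2}{4}.
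$$
The Cauchy–Schwarz inequality and $\|\cdot\|_w\le\delta|\cdot|$ now give
$$
\inf_{\Xi L=I}\sum_i\mu_if_i(L)\le\Lambda_k+\tfrac{\varepsilon\delta}{2}.
$$

Since $f_i\ge0$, this bound extends to every probability vector: apply it to $(1-\eta)\mu+\eta\mathbf 1/N$ and let $\eta\downarrow0$. The $f_i$ are convex and continuous, and the simplex is compact. The minimax theorem therefore gives the same bound for $\inf_L\max_if_i(L)$. This infimum is attained, because the $\xi_i$ span $\mathbb R^k$ and so the sublevel sets are bounded. $\square$

**Theorem 1.** Under Assumptions 1–3, every gain $K$ has a parameter $V_K$ satisfying (3) and (5) with

1. $\alpha=\Lambda_n+\varepsilon(3+\delta)/2$, for any $\mathcal Z_w$;
2. $\alpha=\Lambda_n+\varepsilon(1+\delta)/2$, if $\mathcal Z_w$ is a parallelotope;
3. $\alpha=\Lambda_n+\varepsilon$, if $\mathcal Z_w$ is an ellipsoid.

*Proof.* Put $A_K=A^\star+B^\star K$ and $\gamma=\Lambda_n+\varepsilon\delta/2$, and write $z=(e,Ke)$. We eliminate the inputs by combining samples so that they obey $u=Kx$.

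Let $\mathcal N=\ker(U_0-KX_0)$. Then $D_0v=z$ if and only if $v\in\mathcal N$ and $X_0v=e$. Let $v_1,\dots,v_N$ be the vertices of $\{v\in\mathcal N:\|v\|_1\le1\}$. The vectors $\xi_i=X_0v_i$ span $\mathbb R^n$ by Assumption 3, and $\omega_i=W_0v_i$ lies in $\varepsilon\mathcal Z_w$. Take $L$ from Lemma 3 and set
$$
V_K=[v_1\cdots v_N]L .
$$
This matrix satisfies (3), $W_0V_K=\Omega L$ and $\|V_Ke\|_1\le\|Le\|_1$. Therefore
$$
\|V_KX_0v\|_1+\big\|W_0V_KX_0v-\tfrac12W_0v\big\|_w\le\gamma\|v\|_1
$$
holds at every $v_i$. By convexity and homogeneity it holds on $\mathcal N$. Since $X_1V_K=A_K+W_0V_K$, equation (4) gives
$$
\big\|y-A_Ke-\tfrac12W_0v\big\|_w\le\gamma\|v\|_1
\quad\text{whenever }y\in\mathcal M_{cl}(V_K)e,\ D_0v=z. \tag{6}
$$

*Case 1.* Choose $v$ with $\|v\|_1=\nu(z)$. Then (6) gives $\|y-A_Ke\|_w\le(\gamma+\varepsilon/2)\nu(z)$. Lemma 2 yields (5) with $\alpha=\gamma+3\varepsilon/2$.

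*Case 2.* Let $\alpha=\gamma+\varepsilon/2$ and $M\in\mathcal M_{cl}(V_K)$. For $v\in\mathcal N$ we have $X_1v=A_KX_0v+W_0v$. Thus (6) gives
$$
\|(X_1-MX_0)v\|_w\le\alpha\|v\|_1\qquad(v\in\mathcal N).
$$
In the basis of generators, $\|\cdot\|_w$ is the maximum norm. Extend each coordinate of this map from $\mathcal N$ to $\mathbb R^T$ by the Hahn–Banach theorem. We obtain a matrix $W$ with columns in $\alpha\mathcal Z_w$ such that $X_1-MX_0-W$ vanishes on $\mathcal N$. Hence
$$
X_1-MX_0-W=B(U_0-KX_0)
$$
for some $B$. This means that $[M-BK\ \ B]\in\mathcal M^c_{ol}(\alpha)$, so $M\in\mathcal M^c_{cl}(K,\alpha)$.

*Case 3.* Here $\delta=1$ and $\alpha=\gamma+\varepsilon/2$. Use coordinates on the span of $\mathcal Z_w$ in which it is the Euclidean unit ball. For a unit vector $h$, the support function of $\mathcal M^c_{cl}(K,\alpha)e-A_Ke$ is
$$
\max_\Delta\{h^\top\Delta z:\ |w_t-\Delta d_t|\le\alpha\ \ \forall t\}
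=\inf_g\Big\{\sum_t\big(g_t^\top w_t+\alpha|g_t|\big):\ \sum_tg_td_t^\top=hz^\top\Big\}.
$$
Strong duality holds because $\Delta=0$ is strictly feasible.

Fix a feasible $g$, and define $v\in\mathbb R^T$ by $v^t=h^\top g_t$. Then $D_0v=z$, so (6) gives
$$
h^\top(y-A_Ke)-\sum_tg_t^\top w_t\le\sum_t\Big(\gamma|v^t|+\varepsilon\big|g_t-\tfrac12v^th\big|\Big).
$$
We have
$$
\big|g_t-\tfrac12v^th\big|=\sqrt{|g_t|^2-\tfrac34|v^t|^2}\le2|g_t|-\tfrac32|v^t|,
$$
because the right side is nonnegative and the squares differ by $3(|g_t|-|v^t|)^2$. Also $\gamma\ge1+\varepsilon/2\ge3\varepsilon/2$ and $|v^t|\le|g_t|$. Each summand is therefore at most
$$
(\gamma-\tfrac32\varepsilon)|v^t|+2\varepsilon|g_t|\le\alpha|g_t| .
$$
Thus $h^\top(y-A_Ke)$ is bounded by the support function for every $h$. The set $\mathcal M^c_{cl}(K,\alpha)e$ is compact and convex, so it contains $y$. $\square$

**Remark 2.** The vertices $v_i$ are needed only in the proof. Let $\mathcal E=\{e:H_ee\le h_e\}$, and let $y$ and $s$ collect the support values of $\mathcal Z_w$ and $\mathcal S$ along the rows of $H_e$. By (4), contraction for the unrefined set is equivalent to
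$$
X_0V_K=I,\qquad H_eX_1V_Ke+\|V_Ke\|_1\,y+s\le\lambda h_e\quad\text{for all vertices }e\text{ of }\mathcal E .
$$
This is a linear program in $V_K$ with no consistency equalities. It is feasible whenever some gain contracts $\mathcal E$ for the refined set at the level given in Theorem 1.

### 3.2 Sharpness of the Inflation Factor

The lower bounds use the following experiment. Take $m=n$, $A^\star=0$ and $B^\star=I$. Fix $R>0$ and finitely many pairs $(\xi_i,\omega_i)$, where the $\xi_i$ span $\mathbb R^n$ and $\omega_i\in\varepsilon\mathcal Z_w$. Starting from zero, apply for each $i$ the three steps
$$
(u,w)=(R\xi_i,0),\quad(0,\omega_i),\quad(0,0). \tag{7}
$$
The state moves through $0\to R\xi_i\to\omega_i\to0$. This is a single trajectory, and it satisfies Assumption 3. Every $A\in\mathcal M^c_{cl}(0,\alpha)$ obeys
$$
RA\xi_i\in\omega_i+\alpha\mathcal Z_w. \tag{8}
$$

**Theorem 2.** Let $\mathcal Z_w$ satisfy Assumption 1, let $\mathcal S=\mathcal Z_w$, and let $1\le\alpha<\Lambda_n+\varepsilon$. There are a plant, a trajectory satisfying Assumptions 2–3, and a tube $\mathcal E$ such that:

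1. $\mathcal E$ is $\lambda$-contractive for $\mathcal M^c_{cl}(0,\alpha)$ for some $\lambda<1$;
2. $\mathcal E$ is not $\lambda$-contractive for $\mathcal M_{cl}(V_K)$ for any $\lambda<1$, any gain and any $V_K$.

If $\mathcal Z_w$ is a full-dimensional polytope and $\alpha<\Lambda(\mathcal Z_w)+\varepsilon$, the trajectory can be chosen so that statement 2 holds for every tube.

*Proof.* Choose a symmetric polytope $\mathcal P$, a number $\varepsilon'\in[0,\varepsilon]$ and a finite set $\mathcal V\subset\varepsilon\mathcal Z_w$ such that
$$
\alpha-\varepsilon'<\Lambda(\mathcal P),\qquad\varepsilon'\mathcal Z_w\subseteq\operatorname{conv}\mathcal V .
$$
Let $\eta=\max_{w\in\mathcal Z_w}\|w\|_{\mathcal P}$ and $R=\eta\Lambda(\mathcal P)$. Run (7) with all pairs formed by a vertex of $\mathcal P$ and a point of $\mathcal V$. By (8), convexity and (2),
$$
A(R\mathcal P)\subseteq(\alpha-\varepsilon')\mathcal Z_w\qquad\text{for all }A\in\mathcal M^c_{cl}(0,\alpha). \tag{9}
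$$
Hence $\mathcal E=r\mathcal P$ is contractive with $\lambda=(\alpha-\varepsilon')/\Lambda(\mathcal P)+\eta/r$, which is below one for large $r$.

All recorded states lie in $R\mathcal P$, since $R\ge\eta$. For any $V_K$ with $X_0V_K=I$, Lemma 1 gives a vertex $\xi$ of $\mathcal P$ with
$$
\|V_K(R\xi)\|_1\ge\Lambda(\mathcal P). \tag{10}
$$
By (4), the prediction at $e=r\xi$ contains a translate of $(r/\eta)\mathcal Z_w$. Any such translate contains a point of $\mathcal P$-norm at least $r$. This proves statement 2.

For the last claim, take $\mathcal P=\mathcal Z_w$, so that $\eta=1$ and $\|V_K\xi\|_1\ge1$. With $W=\xi\operatorname{sign}(V_K\xi)^\top$, the matrix $WV_K$ has the eigenvalue $\|V_K\xi\|_1$. It is also half the difference of two members of $\mathcal M_{cl}(V_K)$. If some tube $\mathcal E'$ were $\lambda$-contractive, every member would have operator norm at most $\lambda$ in the norm with unit ball $\mathcal E'\oplus(-\mathcal E')$. The same would hold for $WV_K$, a contradiction. $\square$

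**Corollary 1.** Under Assumptions 1–3, the following hold.

1. For every $\mathcal Z_w$,
$$
\Lambda_n+\varepsilon\le\alpha_{cl}(\mathcal Z_w,\varepsilon)\le\Lambda_n+\varepsilon\,\frac{3+\sqrt p}{2}.
$$
The lower bound is an equality if $\varepsilon=0$, or if $\mathcal Z_w$ is a segment or an ellipsoid.
2. Let $\varepsilon<1$. For every batch and gain there is $V_K$ such that, for all $e$, the set $\mathcal M^c_{cl}(K,1)e$ contains a translate of $\frac{1-\varepsilon}{\Lambda_n}\mathcal M_{cl}(V_K)e$. For no $\mathcal Z_w$ can this constant be increased.

*Proof.* Statement 1 combines Theorems 1 and 2.

For statement 2, construct $V_K$ as in Theorem 1, but apply Lemma 3 with $\Omega=0$ and with $\varepsilon$ replaced by zero. Then $\|V_Ke\|_1\le\Lambda_n\nu(e,Ke)$, and the claim follows from (4) and Lemma 2. For sharpness, use the trajectory of Theorem 2, for which (9) holds with $\alpha=1$ and (10) holds for every $V_K$. Then let $\varepsilon'\to\varepsilon$ and $\Lambda(\mathcal P)\to\Lambda_n$. $\square$

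**Remark 3.** Statement 2 addresses the conservative initial bound from which [5] starts. However many samples are collected, refinement then improves the predictions of a well-chosen unrefined set by only a bounded factor.

We next show that the term of order $\varepsilon\sqrt p$ is needed.

**Lemma 4.** Let $\alpha>\alpha_{cl}(\mathcal Z_w,\varepsilon)$. For any pairs $(\xi_i,\omega_i)$ as in (7), there is $L$ with $\Xi L=I$ and
$$
\|L\xi_i\|_1+\|\Omega L\xi_i-\omega_i\|_w\le\alpha\qquad\text{for all }i. \tag{11}
$$

*Proof.* Run (7), and take $V$ satisfying (3) and (5) for $K=0$. Let $V_2$ and $V_3$ consist of its rows for the second and third steps. Then $R\Xi V_2+\Omega V_3=I$ and $X_1V=\Omega V_2$. At $e=R\xi_i$, relations (2), (4) and (8) give
$$
\|RV\xi_i\|_1+\|\Omega RV_2\xi_i-\omega_i\|_w\le\alpha .
$$
Thus $RV$ remains bounded as $R\to\infty$. In particular $V_3\to0$, and any limit point $L$ of $RV_2$ has the required properties. $\square$

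**Theorem 3.** Fix $\varepsilon\in[0,1]$. As $n\to\infty$,
$$
\sup_{\mathcal Z_w\subset\mathbb R^n}\alpha_{cl}(\mathcal Z_w,\varepsilon)=\Big(1+\frac\varepsilon2+o(1)\Big)\sqrt n ,
$$
where the supremum is over the sets in Assumption 1, or only over the polytopes among them. For the box $\mathcal Z_w=[-1,1]^n$, with $n\ge2$ a power of two,
$$
\alpha_{cl}(\mathcal Z_w,\varepsilon)\ge\Lambda_{n/2}+\varepsilon\big(\tfrac12\sqrt n-1\big).
$$

*Proof.* The upper bound follows from Corollary 1 and $\Lambda_n\le\sqrt n$.

*Construction.* First let $n=\ell^2$ for a prime $\ell\ge7$, and index the coordinates by the plane $\mathbb F_\ell^2$. For a slope $a$, let $\mathcal B_a$ consist of all vectors with entries $\pm\ell^{-1/2}$ on one line of slope $a$ and zero elsewhere. The average of $\xi\xi^\top$ over $\mathcal B_a$ is $I/\ell^2$. Lines of different slopes meet in one point, so
$$
|\xi^\top\xi'|=1/\ell\qquad(\xi\in\mathcal B_a,\ \xi'\in\mathcal B_{a'},\ a\ne a'). \tag{12}
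$$
Let $O$ be the permutation matrix that exchanges the two coordinates of the plane. It is symmetric, with $O^2=I$ and $\operatorname{tr}O=\ell$. Also $O\mathcal B_a=\mathcal B_{1/a}$ for $a\ne0$.

Put $k=\lfloor(\ell-3)/4\rfloor$. Choose sets $J_1,J_2$ of $k$ nonzero slopes each, such that $J_1,J_2,J_1^{-1},J_2^{-1}$ are pairwise disjoint. Let the $\xi_i$ list all vectors with slope in $J_1\cup J_2$, and define
$$
(\omega_i,h_i)=\begin{cases}(\varepsilon\ell\,\xi_i,\ O\xi_i)&\text{for slopes in }J_1,\\(\varepsilon\ell\,O\xi_i,\ \xi_i)&\text{for slopes in }J_2.\end{cases}
$$
Set $\mathcal Z_w=\{w:|h_i^\top w|\le1\ \forall i\}$. By (12), every $\omega_j$ lies in $\varepsilon\mathcal Z_w$. Take any $\alpha>\alpha_{cl}$ and the matrix $L$ of Lemma 4, with rows $L_j^\top$. Write $\mathbb E$ for the average over $i$.

*The radius.* For each $j$, keep only the $i$ whose slope differs from that of $\xi_j$, and multiply $L_j^\top\xi_i$ by the sign $\ell\,\xi_i^\top\xi_j$. This gives
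$$
\mathbb E|L_j^\top\xi_i|\ge\Big(1-\frac1{2k}\Big)\frac{L_j^\top\xi_j}{\ell}.
$$
Since $\sum_jL_j^\top\xi_j=\operatorname{tr}(\Xi L)=\ell^2$, we get $\mathbb E\|L\xi_i\|_1\ge\ell-\ell/(2k)$.

*The center.* By construction, $\mathbb E[\xi_ih_i^\top]=(I+O)/(2\ell^2)$ and $(I+O)\Omega=\varepsilon\ell(I+O)\Xi$. Therefore
$$
\mathbb E[h_i^\top\Omega L\xi_i]=\frac{\operatorname{tr}\big((I+O)\Omega L\big)}{2\ell^2}=\frac{\varepsilon\operatorname{tr}(I+O)}{2\ell}=\frac{\varepsilon(\ell+1)}2 .
$$
Now average (11), using $\|\Omega L\xi_i-\omega_i\|_w\ge h_i^\top\Omega L\xi_i-\varepsilon$. We obtain
$$
\alpha\ge\ell-\frac{\ell}{2k}+\frac{\varepsilon(\ell-1)}2=\Big(1+\frac\varepsilon2\Big)\ell-O(1).
$$

For general $n$, use the largest prime $\ell\le\sqrt n$ and embed the construction in the first $\ell^2$ coordinates. Add the remaining basis vectors to the $\xi_i$, with zero disturbance. The block of $L$ belonging to the original vectors and coordinates is still a right inverse satisfying (11). Finally, $\ell/\sqrt n\to1$ by the prime number theorem.

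*The box.* Let $F$ be the Sylvester–Hadamard matrix of order $n$. It is symmetric with zero trace, so there is $Q\in\mathbb R^{n\times n/2}$ with orthonormal columns and $Q^\top F=\sqrt n\,Q^\top$. Let $\mathcal P\subset\mathbb R^{n/2}$ be a full-dimensional symmetric polytope. Apply Lemma 4 to the states $(Q^\top b_i,\zeta)$ with disturbances $\varepsilon Fb_i$, where $1\le i\le n$ and $\zeta$ runs over the vertices of $\mathcal P$.

Lemma 1, applied to the lower half of $\Xi$, gives a vertex $\zeta$ with $\|L(0,\zeta)\|_1\ge\Lambda(\mathcal P)$. Next, $Q^\top\Omega L=\varepsilon\sqrt n\,[I\ 0]$, so
$$
\sum_ib_i^\top\Omega L(Q^\top b_i,0)=\varepsilon n^{3/2}/2 .
$$
Hence $\|\Omega L(Q^\top b_i,0)\|_\infty\ge\varepsilon\sqrt n/2$ for some $i$. Average (11) over the two states $(Q^\top b_i,\pm\zeta)$. The triangle inequality gives $\alpha\ge\Lambda(\mathcal P)+\varepsilon\sqrt n/2-\varepsilon$. Taking the supremum over $\mathcal P$ completes the proof. $\square$

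**Remark 4.** The case $\varepsilon=0$ recovers the known relation $\Lambda_n\sim\sqrt n$. For boxes with $\varepsilon=1$, the factor is thus at least $\big(\frac{1+\sqrt2}{2}-o(1)\big)\sqrt n$ along powers of two. The formula $\Lambda_n+\varepsilon$ therefore does not extend to all zonotopes. We do not claim that zonotopes reach the coefficient $1+\varepsilon/2$.

### 3.3 Long Experiments and Open-loop Sets

Projection constants also govern data that are not adversarial. For data that fill the operating region, the limit is exact for every disturbance set.

**Theorem 4.** Let $\mathcal Z_w$ satisfy Assumption 1. Let $\mathcal X$ and $\mathcal U$ be full-dimensional symmetric polytopes, and let $K\mathcal X\subseteq\mathcal U$. Suppose that the triples $(x_t,u_t,w_t)$, $t=1,2,\dots$, form a dense subset of $\mathcal X\times\mathcal U\times\varepsilon\mathcal Z_w$. Then the factor $\alpha_T(K)$ of the first $T$ samples satisfies
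$$
\lim_{T\to\infty}\alpha_T(K)=\Lambda(\mathcal X)+\varepsilon .
$$

*Proof.* By density, Assumption 3 holds from some $T_0$ on. Fix a right inverse $R_0$ of $D_0$ supported on the first $T_0$ samples.

Let $\Xi$ list the vertices of $\mathcal X$, and let $L$ attain $\Lambda(\mathcal X)$. Given $\eta>0$ and $T$ large, let $S$ select for each $i$ one sample within $\eta$ of $(\xi_i,K\xi_i,0)$. Set
$$
V_K=SL+R_0\Big(\begin{bmatrix}I\\K\end{bmatrix}-D_0SL\Big).
$$
This matrix satisfies (3). Both $W_0SL$ and the term in parentheses are $O(\eta)$, uniformly in $T$. Hence
$$
\|V_Ke\|_1+\|W_0V_Ke\|_w\le\big(\Lambda(\mathcal X)+O(\eta)\big)\|e\|_{\mathcal X}.
$$
All recorded states lie in $\mathcal X$, so $\|e\|_{\mathcal X}\le\nu(e,Ke)$. Lemma 2 gives $\limsup\alpha_T(K)\le\Lambda(\mathcal X)+\varepsilon$.

Conversely, fix $1\le\alpha<\Lambda(\mathcal X)+\varepsilon$. For $T\ge T_0$, the sets $\mathcal M^c_{ol}(\alpha)-\theta^\star$ are compact and decreasing, and their members have range in the span of $\mathcal Z_w$. By density and (2), every member of their intersection maps $\mathcal X\times\mathcal U$ into $(\alpha-\varepsilon)\mathcal Z_w$.

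Choose $r$ with $\alpha-\varepsilon<r<\Lambda(\mathcal X)$. By compactness, for all large $T$ and all $e\in\mathcal X$, the set $\mathcal M^c_{cl}(K,\alpha)e$ lies in a translate of $r\mathcal Z_w$. By Lemma 1, every $V_K$ has some $e\in\mathcal X$ with $\|V_Ke\|_1>r$. Thus (5) fails. $\square$

The density condition holds almost surely for independent, identically distributed one-step experiments whose support is this product set. For a box $\mathcal X$, one has $\Lambda(\mathcal X)=\mathbb E|s_1+\dots+s_n|$ with independent uniform signs $s_i$ [9]. This equals $3/2$ for $n=3$ and is asymptotic to $\sqrt{2n/\pi}$.

Finally, for a right inverse $L$ of $D_0$, let $\mathcal M_{ol}(L)$ be the set of matrices $(X_1-W)L$, where $W$ has columns in $\mathcal Z_w$. This one set serves all gains, and it also bounds the mismatch along the nominal trajectory.

**Theorem 5.** Under Assumptions 1–3, the least $\alpha$ for which some right inverse satisfies $\mathcal M_{ol}(L)\subseteq\mathcal M^c_{ol}(\alpha)$ is
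$$
\min_{D_0L=I}\ \max_t\ \Big(\|Ld_t\|_1+\|x_t^+-X_1Ld_t\|_w\Big). \tag{13}
$$
For a zonotope $\mathcal Z_w$, this is a linear program of polynomial size. For fixed $m$, its supremum $\alpha_{ol}$ over all plants and batches satisfies
$$
\Lambda_{n+m}+\varepsilon\le\alpha_{ol}\le\Lambda_{n+m}+\varepsilon\,\frac{1+\delta}2 .
$$

*Proof.* The inclusion means that $X_1Ld_t+\|Ld_t\|_1\mathcal Z_w\subseteq x_t^+ +\alpha\mathcal Z_w$ for every $t$. Thus (2) gives (13). For a zonotope with generator matrix $G$, we have $\|w\|_w=\min\{\|\zeta\|_\infty:G\zeta=w\}$, which gives the linear program.

For the upper bound, note that $x_t^+-X_1Ld_t=w_t-W_0Ld_t$. Apply Lemma 3 with $\Xi=D_0$ and $\Omega=W_0$, and add $\|w_t/2\|_w\le\varepsilon/2$.

For the lower bound, take $\theta^\star=0$ and a vector $w$ with $\|w\|_w=1$. At each vertex of a full-dimensional symmetric polytope $\mathcal P\subset\mathbb R^{n+m}$, run two one-step experiments with disturbances $\pm\varepsilon w$. For any $L$, one of the two residuals at each vertex has norm at least $\varepsilon$. By Lemma 1, (13) is at least $\Lambda(\mathcal P)+\varepsilon$. $\square$

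**Remark 5.** The pseudoinverse has no such guarantee. Take zero disturbances and the regressors $b_1,\dots,b_{n+m}$, together with $\tau$ copies of $b_1/\sqrt\tau$. Then $\|D_0^\dagger b_1\|_1=(1+\sqrt\tau)/2$, so the objective of (13) at $L=D_0^\dagger$ is unbounded in $T$.

**Remark 6.** The inclusion in Theorem 5 remains valid when both sides are intersected with a prior model set. The prior itself cannot be traded for a finite inflation. If it contains only $\theta^\star$, the refined set is a point for every $\alpha\ge1$.

## 4 Numerical Examples

Both examples are evaluated in closed form.

*A small extremal batch.* Let $n=2$, $m=1$, $\theta^\star=0$ and $\varepsilon=1$, and let $\mathcal Z_w$ be the segment $[-g,g]$. Record one step from each of three unit vectors $\xi_i$ with $\xi_1+\xi_2+\xi_3=0$, using $u=0$ and $w=g$. Add one sample with $x=0$, $u=1$ and $w=0$.

A consistent matrix $A$ satisfies $A\xi_i\in[0,2]g$ for all $i$. These three vectors sum to zero, so $A=0$. For $K=0$, refinement thus identifies the closed loop exactly.

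Every admissible $V_K$ has a zero fourth row. Its first three rows map $\xi_i$ to $b_i-q_i\mathbf 1$, where $q_1+q_2+q_3=1$. Inclusion (5) at $e=\xi_i$ requires
$$
\alpha\ge|1-q_i|+5|q_i|\ge1+4q_i .
$$
Hence $\alpha\ge7/3=\Lambda_2+1$. By Theorem 1, no two-state batch with this disturbance set needs more.

*The mobile robot of [5].* This plant has $n=3$ and $m=4$. Its disturbance zonotope has two independent generators, so $\delta\le\sqrt2$. For these dimensions and this zonotope, the results give the following values.

| Quantity | $\varepsilon=0$ | $\varepsilon=1$ |
|---|---|---|
| Closed loop, worst case (Theorems 1 and 2) | $(1+\sqrt5)/2$ | between $2.618$ and $2.826$ |
| Closed loop, data filling the state box (Theorem 4) | $3/2$ | $5/2$ |
| Open loop, best right inverse, worst case (Theorem 5) | $5/2$ | between $3.5$ and $3.708$ |
| Open loop, pseudoinverse, worst case (Remark 5) | unbounded | unbounded |

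The worst cases range over plants as well as batches. The upper bounds apply to every full-rank batch from the robot that satisfies Assumption 2.

## 5 Conclusion

For symmetric convex disturbance bounds and full-rank data, the data-consistency equalities are worth at most a fixed inflation of the disturbance bound, provided that $V_K$ is optimized. The worst-case factor is exactly $\Lambda_n+\varepsilon$ for segments and ellipsoids, and it is $(1+\varepsilon/2+o(1))\sqrt n$ for the least favorable sets. The closed-loop parametrization removes the number of inputs from this factor. Its exact value for zonotopes of dimension at least two with $\varepsilon>0$ remains open.
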